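\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ot}{\tilde O}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\core}{\textsf{Coreset+}}
\newcommand{\Sort}{\textsc{Sort}}
\newcommand{\AlgR}{\textsc{Alg-R}}
\newcommand{\Search}{\textsc{Search}}

\title{$k$-clustering from Weak Comparisons\\ with Query Complexity Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Rank-model, an $n$-point metric is visible only through an oracle that compares two distances and makes persistent random errors. Raychaudhury, Esmailpour, Galhotra and Sintos showed how to map the points to $\Ot(k)$ centers at a constant times the optimal $k$-clustering cost. They use $\Ot(nk)$ queries in general, and $\Ot(n+k^2)$ queries when the doubling dimension is bounded.

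We show that $\Ot(n\min\{k,D\})$ queries suffice for points of $\RR^D$ with unknown coordinates, and that $\Omega(n\min\{k,D\})$ are necessary. Thus the dependence on the Euclidean dimension is linear, whereas packing arguments give an exponential dependence. The algorithm uses exhaustive search, and a polynomial-time version makes $\Ot(nD^{O(1)})$ queries. For bounded doubling dimension we remove the $k^2$ term: for every $k$, polynomial time and $\Ot(n)$ queries suffice, even for a mapping of cost $\eps\cdot\opt$ under both $k$-median and $k$-means. All our algorithms open $O(k\log n+\log^4 n)$ centers and tolerate any fixed error rate below $1/2$.
\end{abstract}

\section{Introduction}

Objectives such as $k$-median and $k$-means are defined through distances, and for images or text these numbers are often unavailable. A person or a learned model may still be able to tell which of two pairs of items is more similar. The \emph{Rank-model} (R-model) captures this with a noisy \emph{quadruplet oracle}. The cost of an algorithm is the number of questions it asks.

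Addanki et al.~\cite{AGS} introduced this model for clustering. Galhotra et al.~\cite{GRS} proved that comparisons alone cannot select $k$ good medians, so they and Raychaudhury et al.~\cite{RLDGS} added an exact distance oracle. Raychaudhury, Esmailpour, Galhotra and Sintos~\cite{REGS} then showed that exact distances are unnecessary if $\Ot(k)$ centers are allowed. Their algorithms make $\Ot(nk)$ queries in general metrics and $\Ot(n+k^2)$ queries in metrics of bounded doubling dimension.

Two gaps remain. First, the doubling bound is near-linear only for $k=\Ot(\sqrt n)$. Second, it treats the dimension as a constant. Packing arguments in $\RR^D$ lose a factor exponential in $D$, so they give nothing beyond $\Ot(nk)$ once $D\gg\log k$. Yet an oracle built on a learned embedding may well have hundreds of dimensions. This suggests two questions.

\smallskip
\emph{Do $\Ot(n)$ queries suffice in doubling metrics for every $k$?}

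\smallskip
\emph{If the items are unknown points of $\RR^D$, how must the number of queries grow with $D$?}

\smallskip
We answer the first question affirmatively and settle the second up to polylogarithmic factors.

\subsection{Problem Setup and Contributions}

Let $(V,d)$ be a metric space on $n$ vertices. An \emph{edge} is a pair of distinct vertices, and its \emph{length} is their distance. The space has doubling dimension at most $\delta$ if every ball is covered by $2^\delta$ balls of half the radius. It is \emph{$D$-Euclidean} if it is isometric to a subset of $\RR^D$ with the Euclidean norm. Algorithms receive an integer bound $\delta$ or $D$, but no coordinates. Nothing is assumed about the aspect ratio.

\paragraph{Clustering Cost and \core.}
For $p\ge1$, let $\opt_k^p=\min_{A\subseteq V,|A|=k}\sum_{v\in V}d(v,A)^p$. The cases $p=1,2$ are $k$-median and $k$-means. Following~\cite{REGS}, an \emph{$\alpha$-\core} is a set of centers in $V$ together with a mapping $\M$ from $V$ to these centers such that
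\[
\sum_{v\in V}d(v,\M(v))^p\le\alpha\cdot\opt_k^p .
\]
Its \emph{size} is the number of centers.

\paragraph{R-model.}
A query names two edges and asks which is shorter. Ties are resolved by a fixed total order. Each unordered pair of edges has one answer, which never changes. It is wrong with probability at most $\varphi$, independently of all other pairs. Throughout, $\varphi<1/2$ is a known constant; \cite{REGS} assumes $\varphi<1/4$.

\paragraph{Our Results.}
Table~\ref{tab} compares our bounds with those of~\cite{REGS}.
\begin{itemize}
\item For $D$-Euclidean metrics, we compute an $O(1)$-\core\ with $\Ot(n\min\{k,D\})$ queries (Theorem~\ref{thm:euc}). This is optimal up to polylogarithmic factors, even for a noiseless oracle (Theorem~\ref{thm:lb}). The algorithm is not polynomial-time. A polynomial-time variant has $D^{O(1)}$ in place of $D$.
\item For bounded doubling dimension, we compute an $\eps$-\core\ with $\Ot(n)$ queries, for all $k$ and $p$ (Theorem~\ref{thm:dd}). The earlier bound was $\Ot(n+k^2)$, with the factor $\eps$ only for $p=1$.
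\item For general metrics, the same framework uses $\Ot(nk)$ queries, with fewer centers and more noise than in~\cite{REGS} (Theorem~\ref{thm:gen}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
&&&\multicolumn{3}{c}{Queries}\\
\cmidrule{4-6}
&Noise&Centers&General&Doubling&$\RR^D$, any $D$\\
\midrule
\cite{REGS}&$<1/4$&$O(k\log^4n)$&$\Ot(nk)$&$\Ot(n+k^2)$&$\Ot(nk)$\\
This paper&$<1/2$&$O(k\log n+\log^4n)$&$\Ot(nk)$&$\Ot(n)$&$\tilde\Theta(n\min\{k,D\})$\\
\bottomrule
\end{tabular}
\caption{Computing an $O(1)$-\core\ for constant $p$. The notation $\Ot$ hides powers of $\log n$. In the doubling column their exponent depends on $\delta$. In the last column the hidden factors do not depend on $D$.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest work is~\cite{REGS}, whose doubling algorithm builds on a data structure from~\cite{RLDGS}. Other papers study weak oracles that return numerical distances, either randomly corrupted~\cite{BDJW,PBJ1,FJV} or approximate~\cite{PBJ2}. Such values are not available in the R-model.

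Comparison queries are known to exploit low Euclidean dimension when the coordinates of the items are given, under average-case, margin or bit-complexity assumptions~\cite{JN,KLMZ}. Comparison-based nearest neighbor search without coordinates has been analyzed under expansion conditions~\cite{HGL}. Sorting with persistent errors was studied in~\cite{BM,GLLP}. We prove a weaker sorting guarantee that remains valid for adaptively chosen inputs.

Several of our tools are borrowed. As in~\cite{REGS}, the outer loop is the successive sampling of Mettu and Plaxton~\cite{MP}. Our majority test resembles the guard test of~\cite{REGS}. We also use random landmarks~\cite{KSW}, cuts along sparse rings~\cite{HM}, region growing~\cite{Awe}, Occam's razor~\cite{BEHW}, and the leave-one-out argument for leverage scores~\cite{CLMMPS}. The polynomial-time variant uses barycentric spanners~\cite{AK} and Winnow~\cite{Lit}. The lower bound adapts the $\Omega(nk)$ bound for same-cluster queries (see~\cite{MS}). We prove the forms that we need.

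\section{Technical Preliminaries}

Write $E(U,W)$ for the edges with one endpoint in $U$ and the other in $W$, and $B(x,\theta)$ for a closed ball in $V$. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$, where the constant $c$ can be made as large as desired. We take union bounds over polynomially many such events without comment. The letter $C$ denotes a sufficiently large constant, not always the same one. We assume that $n$ is large and $D\le n$, and we set
\[
\xi=\frac1{3000\ln n},\qquad \gamma=\frac{1-2\varphi}{8}.
\]

\paragraph{Masked answers and votes.}
We reserve part of the oracle's information for a final test. For each pair of edges $\{e,f\}$, toss a fair coin when the pair is first needed, and remember the outcome.
\begin{itemize}
\item On heads, the \emph{masked answer} is the oracle's answer, and $\mathrm{vote}(e,f)=0$.
\item On tails, the masked answer is an independent fair bit, also remembered. In this case $\mathrm{vote}(e,f)$ is $1$ if the oracle calls $e$ shorter, and $-1$ otherwise.
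\end{itemize}
Masked answers are independent, and each is wrong with probability at most $1/2-2\gamma$. Conditioned on all masked answers, each coin is tails with probability at least $1/3$. Under this conditioning the votes of distinct pairs are independent, and
\begin{equation}\label{eq:vote}
\mathbb E[\mathrm{vote}(e,f)]\ge(1-2\varphi)/3\ge2\gamma\quad\text{whenever $e$ is shorter than $f$.}
\end{equation}

Let $\ell=\lceil C\log n\rceil$. The masked answers are \emph{regular} if, between any two disjoint sets of at least $\ell$ edges each, at most a $1/2-\gamma$ fraction of them are wrong. By averaging, it suffices to check sets of size exactly $\ell$. By Hoeffding's inequality, regularity fails with probability at most $n^{4\ell}e^{-2\gamma^2\ell^2}$. \emph{From now on we fix all masked answers and assume that they are regular.} The probability in the next lemma is therefore only over its own sampling, and its input may depend on earlier answers.

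\begin{lemma}\label{lem:sort}
There are an integer $L=\Theta(\log^3n)$ and a polynomial-time procedure \Sort\ that orders any edge set $X$ using $O(|X|\log^2n)$ masked answers, with the following guarantee. W.h.p., for every $j$, the first $j$ edges and the $j$ shortest edges of $X$ have symmetric difference at most $L$.
\end{lemma}

\begin{proof}
\emph{Trimming.} Let $z=\Theta(\log n)$ be a sufficiently large multiple of $8$ with $z\ge40\ell/\gamma$, and suppose $|X|\ge z$. We find $\lceil|X|/10\rceil$ edges of which fewer than $\ell$ have rank at most $0.6|X|$.

Draw a random $z$-subset $Z\subseteq X$ and query all its pairs. Call $A\subseteq Z$ \emph{plausible} if, for all $\ell$-subsets $A'\subseteq A$ and $A''\subseteq Z\setminus A$, most answers between $A'$ and $A''$ call the edge of $A'$ shorter. Let $A^*$ be the $|A|$ shortest edges of $Z$. By regularity, $A^*$ is plausible. If $A$ is plausible, then $|A\setminus A^*|<\ell$, since otherwise $\ell$-subsets of $A\setminus A^*$ and $A^*\setminus A$ would violate regularity.

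In time $2^{O(z)}=n^{O(1)}$, find plausible sets $A_1,A_2$ of sizes $5z/8$ and $6z/8$. Put $W=A_2\setminus A_1$ and $W^*=W\cap(A_2^*\setminus A_1^*)$. Then $|W|\ge z/8$ and $|W\setminus W^*|<2\ell$. By a Chernoff bound, w.h.p.\ every edge of $W^*$ has rank in $(0.6|X|,0.8|X|]$.

Let $Y$ consist of the edges of $X\setminus W$ that are called longer than at least half of $W$. Consider an edge of $X\setminus W$ that has rank at most $0.6|X|$ and lies in $Y$, or has rank above $0.8|X|$ and lies outside $Y$. It receives at least $|W|/2-2\ell>(1/2-\gamma)|W^*|$ wrong answers against $W^*$. By regularity there are fewer than $\ell$ such edges. Hence $|Y|\ge0.2|X|-3\ell\ge\lceil|X|/10\rceil$, and any $\lceil|X|/10\rceil$ edges of $Y$ will do.

\emph{Selection.} To select the $j\le|X|/2$ shortest edges, discard the trimmed edges and recurse. This changes the target set in fewer than $2\ell$ edges. If $j>|X|/2$, select the $|X|-j$ longest edges symmetrically and take the complement. Once $|X|<z$, choose arbitrarily. Altogether we use $O(|X|\log n)$ queries, and the result differs from the target in $O(\log^2n)$ edges.

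\emph{Sorting.} Select the shorter half $X_1$, order $X_1$ and $X\setminus X_1$ recursively, and concatenate. For $j\le|X_1|$, the $j$ shortest edges of $X_1$ differ from those of $X$ in $O(\log^2n)$ edges. For larger $j$, the same holds for the $|X|-j$ longest edges of $X\setminus X_1$. Summing over the $O(\log n)$ levels proves the lemma.
\end{proof}

For $\theta\ge0$, the \emph{$\theta$-prefix} of the output is the prefix whose size equals the number of edges of length at most $\theta$. A \emph{$\theta$-error} is an edge inside it of length greater than $\theta$, or an edge outside it of length at most $\theta$. Each $\theta$ has at most $L$ errors. The algorithm does not know which prefix is the $\theta$-prefix.

\section{Technical Overview}

\paragraph{Overview of \AlgR\ (Appendix~\ref{sec:gen}).}
Suppose that $k$ balls of radius $r/2$ cover most of the active vertices. Then most active vertices are within $r$ of a random sample $S$ of size $O(k+\log n)$. We map a constant fraction of them to $S$ at distance at most $3r$, and recurse on the rest.

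To do so, it is enough to have a set of \emph{candidate edges} that contains a short edge for a $1/O(\log n)$ fraction of the vertices. We sort the candidates and take an initial segment. A few long edges may slip into it, and even one could ruin the cost, so we remove them using the reserved votes. Taking every edge to $S$ as a candidate gives the following.

\begin{theorem}\label{thm:gen}
Given $k$ and an $n$-point metric in the R-model, a polynomial-time algorithm with $\Ot(nk)$ queries returns, w.h.p., a $(40\cdot6^p)$-\core\ of size $O(k\log n+\log^4n)$. The same output is valid for all $p\ge1$.
\end{theorem}

\paragraph{Overview of \Search\ (Appendices~\ref{sec:search} and~\ref{sec:dd}).}
To obtain fewer candidates, we partition the active vertices and $S$ together, recursively, while keeping most vertices in the same part as a nearby center. In each part we sort the edges to a few random landmarks. From this order we generate many possible partitions and many possible assignments to centers. We show that if the part is not already easy, one of these options is good at the unknown scale $r$.

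To choose among $2^\kappa$ options, we sort all edges between $\Ot(\kappa)$ training vertices and the centers of the part. The selection rules refer only to positions in this order, so they do not need $r$. Pairs of centers are never compared exhaustively, which removes the $k^2$ term.

\begin{theorem}\label{thm:dd}
Fix $\delta$ and $\eps\in(0,1)$. Given $k$ and an $n$-point metric of doubling dimension at most $\delta$ in the R-model, a polynomial-time algorithm with $\Ot(n)$ queries returns, w.h.p., an $\eps^p$-\core\ of size $O(k\log n+\log^4n)$. The same output is valid for all $p\ge1$.
\end{theorem}

\paragraph{Overview of the Euclidean algorithm (Appendix~\ref{sec:euc}).}
In $\RR^D$, most vertices are affine combinations of $\Ot(D)$ random landmarks, with coefficients of $\ell_1$-norm $\Ot(\sqrt D)$. Suppose we knew the squared distances to the landmarks up to a $1/\Ot(D)$ fraction of the squared radius of the part. We could then estimate the distances from these vertices to all centers without further queries.

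Comparisons do not reveal such values. However, once the landmark edges are sorted, all the rounded values are determined by $\Ot(D)$ breakpoints and a short list of sorting errors. The missing numerical information therefore has only $\Ot(D)$ bits, shared by the entire part. We list all guesses and let \Search\ choose.

\begin{theorem}\label{thm:euc}
Given $k$ and a $D$-Euclidean metric on $n$ points in the R-model, an algorithm with $\Ot(n\min\{k,D\})$ queries returns, w.h.p., a $(40\cdot6^p)$-\core\ of size $O(k\log n+\log^4n)$, valid for all $p\ge1$. The same guarantee is achieved in polynomial time with $\Ot(n\min\{k,D^{O(1)}\})$ queries. The hidden factors and exponents do not depend on $D$.
\end{theorem}

\section{Conclusion}

Up to polylogarithmic factors, the query complexity of computing a small \core\ in the R-model is $n$ in doubling metrics and $n\min\{k,D\}$ in $\RR^D$. We have not optimized the logarithmic factors or the running times. It remains open whether $\Ot(nD)$ queries can be achieved in polynomial time.

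\appendix

\section{Lower Bound for Euclidean $k$-clustering in the R-model}

\begin{theorem}\label{thm:lb}
Let $2\le k\le n$, $D\ge2$, $p\ge1$ and $1\le\alpha<\infty$. Suppose that an algorithm makes at most $Q$ queries to a noiseless oracle and, on every $D$-Euclidean input, returns an $\alpha$-\core\ of size at most $n/2$ with probability at least $2/3$. Then $Q\ge n\min\{k,D\}/180$.
\end{theorem}

\begin{proof}
Let $q=\min\{k,D\}$, and let $a_1,\dots,a_q\in\RR^{q-1}$ have pairwise distance $1$. Give each vertex $i\in[n]$ an independent uniform color $c_i\in[q]$, and place it at $(a_{c_i},\tau2^i)$. Then $\opt_k^p\le n(\tau2^n)^p$, and we choose $\tau>0$ so that this bound is below $1/\alpha$. A valid mapping must preserve colors. Moreover, the answer to a quadruplet query is determined by two \emph{tests} of whether two given vertices have the same color.

Fix the algorithm's coins so that it succeeds with probability at least $2/3$ over the colors. If $Q<n/8$, every output of size at most $n/2$ has a non-center that was never queried. Its color matches that of its center with probability $1/q\le1/2$. Hence $Q\ge n/8$.

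Simulate the algorithm by tests, and then test every pair $\{v,\M(v)\}$. This takes at most $N=2Q+n$ tests. Consider the components formed by the positive tests. On success, at least $n/2$ merges of components occur. Call a component \emph{heavy} if it contains at least $q/2$ endpoints of negative tests, counted with multiplicity, and \emph{light} otherwise.

Given the history and the colors of all other components, a light component has a uniform color among more than $q/2$ possibilities. So the expected number of merges involving a light component is at most $2N/q$. When a heavy component arises from light ones, it contains $q/2$ endpoints that were never in a heavy component before. This happens at most $4N/q$ times, which also bounds the number of merges between two heavy components. Thus $n/3\le6N/q$. As $N\le10Q$, the theorem follows.
\end{proof}

\begin{remark}
The algorithms of~\cite{REGS} emulate an oracle that may answer arbitrarily when two lengths are within a constant factor $1+\mu>1$. Such an oracle alone cannot yield Theorem~\ref{thm:euc}. Indeed, scaled random sign vectors give $2^{\Omega_\mu(D)}$ points of $\RR^{D-1}$ with all distances in $[1,1+\mu/2]$. If we use them as the $a_i$, that oracle may answer exactly as above. The proof then gives a lower bound of $\Omega(n\min\{k,2^{\Omega_\mu(D)}\})$.
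\end{remark}

\section{Algorithm for General Metrics}\label{sec:gen}

\begin{definition}\label{def:cand}
A \emph{candidate procedure} takes disjoint sets $P,S\subseteq V$, reads only masked answers, and returns $H\subseteq E(P,S)$ with the following guarantee. Fix any $r>0$, unknown to the procedure, such that at least $0.9|P|$ vertices of $P$ are within $r$ of $S$. Then w.h.p.\ at least $\xi|P|/2$ vertices of $P$ have an edge in $H$ of length at most $3r$.
\end{definition}

\subsection{\AlgR}

The algorithm is given a candidate procedure. Let $m=\lceil C(k+\log n)\rceil$, $b=\lceil CL\rceil$ and $n_0=2m+40b/\xi$. Start with the active set $U=V$, and perform the following round while $|U|>n_0$.
\begin{enumerate}
\item \emph{Sampling.} Draw a uniform $m$-subset $S\subseteq U$ and make its vertices centers. Put $P=U\setminus S$.
\item \emph{Mapping.} While $|P|>|U|/2$, perform the following iteration.
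\begin{enumerate}
\item Run the candidate procedure on $(P,S)$ and apply \Sort\ to its output $H$. Keep only the first edge at each vertex of $P$. Let $\mathcal A$ be the first $a=\lceil\xi|P|/4\rceil$ kept edges, and let $\mathcal B$ be the next $b$. (If there are too few, the algorithm fails.)
\item \emph{Test} each $e=\{v,s\}\in\mathcal A$, where $v\in P$. If $\sum_{f\in\mathcal B}\mathrm{vote}(e,f)>0$, set $\M(v)=s$. In either case, remove $v$ from $P$.
\end{enumerate}
\item \emph{Recurse.} Remove $S$ and the newly mapped vertices from $U$.
\end{enumerate}

\paragraph{Final output.} The vertices left in $U$ become centers. Every center is mapped to itself.

\subsection{Analysis}

Let $\rad_k(U)$ be the least radius at which $k$ balls centered in $V$ cover at least $39|U|/40$ vertices of $U$. It is positive in every round, since $|U|>2k$.

\subsubsection{Per-round guarantees}

\begin{lemma}\label{lem:round}
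W.h.p., a round has $O(\log n)$ iterations and removes at least a quarter of $U$, and every vertex $v$ mapped in it satisfies $d(v,\M(v))\le6\rad_k(U)$.
\end{lemma}

\begin{proof}
Let $r=2\rad_k(U)$. Divide the vertices covered by the $k$ balls into $k$ classes of diameter at most $r$. The probability that $S$ misses some union of classes with more than $|U|/40$ vertices is at most $2^k(39/40)^m$. So w.h.p.\ at most $|U|/20$ vertices of $U$ are farther than $r$ from $S$. Since $|P|>|U|/2$, Definition~\ref{def:cand} applies in every iteration.

It follows that at least $\xi|P|/2-L$ kept edges lie in the $3r$-prefix. This is at least $a+b$, because $\xi|P|\ge20b$. Hence $\mathcal A$ and $\mathcal B$ exist, and all but $L$ edges of $\mathcal B$ have length at most $3r$.

A tested edge $\{v,s\}$ is never a candidate again: $v$ leaves $P$ for the rest of the round, and $s$ leaves $U$ at its end. So each vote is read at most once, and the votes of an iteration are independent of its history. By~\eqref{eq:vote}, if $e$ is longer than all but $L$ edges of $\mathcal B$, its sum of votes has mean at most $-2\gamma(b-L)+L\le-\gamma b$. By Hoeffding's inequality, $e$ fails w.h.p. In particular, every edge longer than $3r$ fails.

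Symmetrically, an edge shorter than all but $L$ edges of $\mathcal B$ passes w.h.p. Apply Lemma~\ref{lem:sort} to the prefix ending at the last edge of $\mathcal A$. It shows that all but $L$ edges of $\mathcal A$ have this property. Since $a\ge2L$, at least half of the tested edges pass.

Each iteration shrinks $P$ by a factor of at least $1-\xi/4$, so there are $O(1/\xi)$ iterations. At the end, $|U\setminus P|\ge|U|/2$, and at least half of $U\setminus P$ is in $S$ or mapped.
\end{proof}

\subsubsection{Putting everything together}

\begin{lemma}\label{lem:cost}
Suppose that every non-center $v$ satisfies $d(v,\M(v))\le c\rad_k(U)$, where $U$ is the active set of the round that maps $v$. Then $\sum_vd(v,\M(v))^p\le40c^p\,\opt_k^p$ for all $p\ge1$.
\end{lemma}

\begin{proof}
Fix $A\subseteq V$ with $|A|=k$, and fix $\tau>0$. We claim that
\[
|\{v:d(v,\M(v))>c\tau\}|\le40\,|\{v:d(v,A)>\tau\}| .
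\]
Let $U$ be the active set of the first round with $\rad_k(U)>\tau$. If there is no such round, the left side is zero. Otherwise, every vertex counted on the left belongs to $U$. By the definition of $\rad_k$, more than $|U|/40$ vertices are farther than $\tau$ from $A$. This proves the claim. Now multiply by $p\tau^{p-1}$, integrate over $\tau$, and minimize over $A$.
\end{proof}

\paragraph{Query Complexity.}
There are $O(\log n)$ rounds, so the number of centers is $O(m\log n+n_0)=O(k\log n+\log^4n)$. There are $O(\log^2n)$ iterations in total. Each makes one call to the candidate procedure and $\Ot(|H|+n)$ further queries. Returning $H=E(P,S)$ is a candidate procedure with $|H|\le nm$. With Lemmas~\ref{lem:round} and~\ref{lem:cost}, this proves Theorem~\ref{thm:gen}.

\section{Finding Candidates with Fewer Queries}\label{sec:search}

A \emph{cell} is a pair $(P,S)$ of disjoint vertex sets with $P\ne\emptyset$. Fix an integer $\kappa\ge1$ and put $w=\lceil C\kappa L/\xi^2\rceil$. A partition of $P\cup S$ is \emph{balanced} if every part has at most $0.9|P|$ vertices of $P$. The following notions depend on a scale $r>0$ and are used only in the analysis.
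\begin{itemize}
\item A vertex $v\in P$ is \emph{live} if $d(v,S)\le r$.
\item The cell is \emph{poor} if fewer than $3|P|/4$ vertices are live. It is \emph{dense} if some $Z\subseteq V$ with $|Z|\le\kappa$ has at least $2\xi|P|$ live vertices within distance $r$. It is \emph{spread} if it is neither poor nor dense.
\item A partition \emph{exposes} $v\in P$ if it separates $v$ from some $s\in S$ with $d(v,s)\le r$.
\end{itemize}

\begin{definition}
A \emph{$\kappa$-sketch} takes a cell with $|P|>w$ and $S\neq\emptyset$, and reads $\Ot(\kappa(|P|+|S|))$ masked answers. It returns a family $\cP$ of balanced partitions and a family $\cH$ of maps $P\to S$, each of size at most $2^\kappa$. For each fixed $r$ at which the cell is spread, w.h.p.\ at least one of the following must hold:
\begin{itemize}
\item[(A)] some partition in $\cP$ exposes at most $3\xi|P|$ vertices;
\item[(B)] some $h\in\cH$ satisfies $d(v,h(v))\le3r$ for at least $|P|/8$ vertices $v\in P$.
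\end{itemize}
\end{definition}

\subsection{\Search}

Given a $\kappa$-sketch, $\Search(P,S)$ adds edges to an initially empty set $H$. If $|P|\le w$ or $S=\emptyset$, it adds $E(P,S)$ and returns. Otherwise it proceeds as follows, skipping Step~3 or~4 if the corresponding family is empty.
\begin{enumerate}
\item \emph{Sketching.} Run the sketch to obtain $\cP$ and $\cH$.
\item \emph{Training.} Draw a uniform $w$-subset $W\subseteq P$ and let $\pi=\Sort(E(W,S))$. For $u\in W$, let $\{u,f(u)\}$ be its \emph{first edge} in $\pi$. Add $E(P,f(W))$ to $H$.
\item \emph{Choosing a map.} Choose $h\in\cH$ to minimize the size of the shortest prefix of $\pi$ that contains at least $w/10$ of the edges $\{u,h(u)\}$, $u\in W$. Add $\{v,h(v)\}$ to $H$ for every $v\in P$.
\item \emph{Choosing a partition.} Choose $\Pi\in\cP$ to maximize the size of the longest prefix of $\pi$ that contains at most $5\xi w$ first edges cut by $\Pi$. Recurse on $(P\cap Y,S\cap Y)$ for each part $Y$ that meets $P$.
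\end{enumerate}

\subsection{Analysis}

Fix $r$. A cell is \emph{productive} if at least $\xi|P|$ vertices of $P$ receive an edge of length at most $3r$ before the recursive calls. A partition \emph{loses} a live vertex if that vertex is not live in the cell formed by its part.

\begin{lemma}\label{lem:cell}
W.h.p., a cell that is not poor is productive, or its chosen partition loses at most $7\xi|P|$ vertices.
\end{lemma}

\begin{proof}
If $|P|\le w$, the cell is productive. Assume $|P|>w$. Let $u\in W$ be live and incident to no $r$-error of $\pi$. Then its first edge lies in the $r$-prefix and has length at most $r$. This applies to all but $L$ live vertices of $W$.

\emph{Dense cells.} Let $Z$ witness density. Discard each $z\in Z$ that has fewer than $\xi|P|/\kappa$ live vertices within $r$. At least $\xi|P|$ live vertices are still within $r$ of $Z$. For each remaining $z$, w.h.p.\ $W$ contains more than $L$ live vertices of $B(z,r)$. One of them, say $u$, has $d(u,f(u))\le r$. Then all of $B(z,r)$ is within $3r$ of $f(u)$. So Step~2 makes the cell productive.

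Now suppose that the cell is spread. For each partition in $\cP$, consider the set of vertices it exposes and the set it loses. For each $h\in\cH$, consider $\{v:d(v,h(v))\le3r\}$. These at most $3\cdot2^\kappa$ sets are fixed before $W$ is drawn. By Hoeffding's inequality, w.h.p.\ each has the same density in $W$ as in $P$, up to an additive $\xi$. Note also that $L\le\xi w$.

\emph{Case (B).} Some map has at least $(1/8-2\xi)w\ge w/10$ training edges in the $3r$-prefix. By Step~3, the chosen map also has at least $w/10$ edges there. At most $L$ of them are longer than $3r$. So the chosen map gives an edge of length at most $3r$ to at least $(1/10-2\xi)|P|$ vertices, and the cell is productive.

\emph{Case (A).} Some partition exposes at most $4\xi w$ vertices of $W$. A first edge that it cuts in the $r$-prefix is an $r$-error or belongs to an exposed vertex, so there are at most $5\xi w$ such edges. By Step~4, the chosen partition $\Pi$ also cuts at most $5\xi w$ first edges in the $r$-prefix. If $\Pi$ loses $u\in W$ and $u$ is incident to no $r$-error, then the first edge of $u$ is one of these. Hence $\Pi$ loses at most $6\xi w$ vertices of $W$, and at most $7\xi|P|$ vertices of $P$.
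\end{proof}

\begin{lemma}\label{lem:search}
Given a $\kappa$-sketch, \Search\ is a candidate procedure, and \AlgR\ with this procedure makes $\Ot(\kappa n)$ queries. If the sketch lists its families in polynomial time, the whole algorithm runs in polynomial time.
\end{lemma}

\begin{proof}
Let $(P,S)$ be the root, with at least $0.9|P|$ live vertices. All partitions are balanced, so the recursion has depth at most $10\ln n$. For the analysis, stop at the first poor or productive cell on each branch. By Lemma~\ref{lem:cell}, the stopping cells partition $P$, and the number of vertices that are not live in their stopping cell is at most
\[
(0.1+70\xi\ln n)|P|\le|P|/8 .
\]
Poor stopping cells therefore hold at most half of $P$. The other stopping cells are productive, which gives the $\xi|P|/2$ vertices required by Definition~\ref{def:cand}.

A cell $(P',S')$ makes $\Ot(\kappa(|P'|+|S'|))$ queries and adds $O(w(|P'|+|S'|))$ edges. The cells at one depth are disjoint. So both the number of queries and $|H|$ are $\Ot(\kappa n)$. The remaining claims follow from Appendix~\ref{sec:gen}.
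\end{proof}

It remains to construct sketches. Define the \emph{radius} $R$ of a cell as the least number such that at least half of the pairs in $P\times P$ have distance at most $R$. Call $x_0\in P$ \emph{central} if $B(x_0,2R)$ contains at least half of $P$. We use two facts.
\begin{itemize}
\item[(R1)] At least half of the vertices of $P$ are central. Indeed, by averaging, some ball of radius $R$ contains half of $P$, and all of these vertices are central. If $x_0$ is central and the cell is not poor, then $B(x_0,2R)$ contains at least $|P|/4$ live vertices.
\item[(R2)] A subset of $P$ with diameter less than $R$ has fewer than $|P|/\sqrt2$ vertices, by the minimality of $R$.
\end{itemize}
\emph{Landmarks} are always drawn independently and uniformly from $P$.

\section{Bounded Doubling Dimension}\label{sec:dd}

\subsection{Splitting cells of large radius}

The next lemma needs only the absence of large, nearly equilateral sets. We will use it again in $\RR^D$.

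\begin{lemma}\label{lem:sig}
Let $0<\sigma\le1$. Suppose that, for every $\theta>0$, no $t$ vertices have all their pairwise distances in $(\theta,(1+\sigma)^2\theta]$. There are a number $\Lambda=\Ot(t/\sigma)$ and a polynomial-time procedure that makes $\Ot(t(|P|+|S|))$ queries and lists at most $n^2$ balanced partitions, with the following guarantee. If $|P|>w$, $\kappa\ge2L$, the cell is spread, and $R\ge\Lambda r$, then (A) holds w.h.p.
\end{lemma}

\begin{proof}
Draw $t'=\lceil Ct\log n\rceil$ landmarks, forming a set $T$, and sort $E(P\cup S,T)$. For each prefix, define the \emph{signature} of $y\in P\cup S$ as the set of $x\in T$ such that $x=y$ or $\{x,y\}$ is in the prefix. Partition the vertices by signature, and list the partition if it is balanced.

The \emph{true signature} of $y$ at $\theta$ is $T\cap B(y,\theta)$. Let $\nu$ be the uniform measure on $P$, and let $\beta=1/(100t)$. There are polynomially many sets $B(y,\theta)\mathbin\triangle B(y',\theta)$, and w.h.p.\ $T$ meets each one whose measure exceeds $\beta$. Call $\theta$ \emph{bad} if some $Y\subseteq P$ with $\nu(Y)>0.8$ has a single true signature at $\theta$.

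\emph{Structure of a bad threshold.} Fix such $\theta$ and $Y$, and fix $y_0\in Y$. Let $Y_1=Y\cap B(y_0,\theta)$ and $Y_2=Y\setminus Y_1$. For each $y\in Y$, the balls $B(y,\theta)$ and $B(y_0,\theta)$ differ in measure at most $\beta$. Every pair $(y_1,y_2)\in Y_1\times Y_2$ satisfies
\[
y_2\in B(y_1,\theta)\setminus B(y_0,\theta)\quad\text{or}\quad y_1\in B(y_0,\theta)\setminus B(y_2,\theta).
\]
Thus $\nu(Y_1)\nu(Y_2)\le\beta(\nu(Y_1)+\nu(Y_2))$. So one of the two sets has measure at most $2\beta$, and the other has measure at least $0.78$.

If $Y_1$ is the large set, each of its vertices is within $\theta$ of all of $Y_1$ except for measure $\beta$. Since $0.78\cdot0.77>1/2$, this forces $\theta\ge R$. If $Y_2$ is the large set, each of its vertices is farther than $\theta$ from all of $Y_2$ except for measure $\beta$. This forces $\theta<R$.

\emph{An interval without bad thresholds.} Suppose that $\theta^-\in[R/(1+\sigma),R)$ and $\theta^+\in[R,(1+\sigma)R]$ are both bad. Their large sets intersect in measure at least $0.56$. Repeatedly pick a vertex of the intersection, and delete all vertices whose distance from it is outside $(\theta^-,\theta^+]$, including itself. Each step deletes measure at most $2\beta$. We therefore pick at least $t$ vertices, contrary to the hypothesis. So one of the two intervals has no bad threshold. Its length is at least $\sigma R/2$.

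\emph{A sparse cut.} Put $\Lambda=4t'/(\sigma\xi)$. For $\theta$ uniform in that interval, a given $v\in P$ has $|d(v,x)-\theta|\le r$ for some $x\in T$ with probability at most $4rt'/(\sigma R)\le\xi$. Fix $\theta$ with at most $\xi|P|$ such vertices. Every other $v\in P$ has the same true signature as all vertices within $r$ of it.

Now take the $\theta$-prefix. The computed signatures are the true ones outside the set $Z$ of endpoints of $\theta$-errors, and $|Z|\le2L$. Each part has at most $0.8|P|+2L\le0.9|P|$ vertices of $P$, so the partition is listed. As the cell is not dense, fewer than $2\xi|P|$ live vertices are within $r$ of $Z$. In total, at most $3\xi|P|$ vertices are exposed.
\end{proof}

\begin{lemma}\label{lem:ddsketch}
For fixed $\delta$, metrics of doubling dimension at most $\delta$ have a polynomial-time $\kappa$-sketch with $\kappa=\Ot(1)$.
\end{lemma}

\begin{proof}
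A set with all distances in $(\theta,4\theta]$ is covered by $8^\delta$ balls of radius $\theta/2$, each containing at most one of its vertices. So Lemma~\ref{lem:sig} applies with $\sigma=1$ and $t=8^\delta+1$. Take its partitions, $\cH=\emptyset$, and $\kappa=2L+\lceil(4\Lambda)^\delta\rceil$.

Suppose that the cell is not poor and $R<\Lambda r$. By (R1), a ball of radius $2\Lambda r$ contains $|P|/4$ live vertices. This ball is covered by at most $(4\Lambda)^\delta$ balls of radius $r$, so the cell is dense. Every spread cell thus has $R\ge\Lambda r$, and (A) holds w.h.p.
\end{proof}

\subsection{Improving the approximation quality}

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
Run \AlgR\ with \Search\ and the sketch of Lemma~\ref{lem:ddsketch}, using
\[
k'=k\cdot2^{\delta\lceil\log_2(240/\eps)\rceil}=O(k)
\]
in place of $k$. By Lemma~\ref{lem:search}, this takes $\Ot(n)$ queries and polynomial time. It opens $O(k\log n+\log^4n)$ centers. The doubling property gives $\rad_{k'}(U)\le(\eps/240)\rad_k(U)$ for every $U$. By Lemma~\ref{lem:round}, we may apply Lemma~\ref{lem:cost} with $c=\eps/40$. The cost is at most $40(\eps/40)^p\opt_k^p\le\eps^p\opt_k^p$.
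\end{proof}

\section{Euclidean Metrics}\label{sec:euc}

In this section $V\subseteq\RR^D$. Coordinates appear only in the analysis.

\subsection{A sketch linear in the dimension}

Set $j=\lceil4(D+1)/\xi\rceil$, $\Lambda=\lceil30\ln n/\xi\rceil$ and $J=720\Lambda^2j$. Thus $J=\Ot(D)$. A real vector $\alpha$ is \emph{admissible} if its entries sum to $1$ and $\|\alpha\|_1^2\le j$.

Draw $j\lceil C\log n\rceil$ landmarks, forming a set $T$, and sort $X=E(P\cup S,T)$. Let $\mathcal F$ be the family of subsets of $X$ that differ from some prefix in at most $L$ edges. Then $|\mathcal F|\le n^{O(L)}$. By Lemma~\ref{lem:sort}, for every $\theta\ge0$, the set $X_\theta$ of edges in $X$ of length at most $\theta$ belongs to $\mathcal F$.

A \emph{guess} consists of $x_0\in T$ and sets $F,F_0,\dots,F_{J-1}\in\mathcal F$. For each guess, perform the following steps, none of which makes a query.
\begin{enumerate}
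\item \emph{Estimates.} Let $K=\{x_0\}\cup\{y:\{x_0,y\}\in F\}$. For $y\in K$ and $x\in T\cap K$, let $a(y,x)$ be the number of indices $i$ with $\{y,x\}\notin F_i$, and let $a(x,x)=0$. For $\alpha\in\RR^{T\cap K}$, put
\[
Q_y(\alpha)=\sum_x\alpha_x\,a(y,x)-\frac12\sum_{x,x'}\alpha_x\alpha_{x'}\,a(x,x').
\]
\item \emph{Graph.} Form a bipartite graph $\Gamma$ on $K$. Join $v\in P\cap K$ to $s\in S\cap K$ if some admissible $\alpha$ has $Q_v(\alpha)\le2j$ and $Q_s(\alpha)\le22j$. This is a semialgebraic condition with rational coefficients, so it is decidable.
\item \emph{Map.} Add to $\cH$ a map that sends each $v\in P$ to a neighbor in $\Gamma$ if it has one, and to an arbitrary vertex of $S$ otherwise.
\item \emph{Partition.} While $\Gamma$ has a vertex $v\in P$, let $n_i$ be the number of vertices of $P$ within $2i$ hops of $v$ in the remaining graph. Take the least $i\ge0$ with $n_{i+1}\le(1+\xi)n_i$. Remove all vertices within $2i+2$ hops of $v$, and make them a part. The leftover vertices of $S\cap K$ form one more part, and $(P\cup S)\setminus K$ forms another. Add the partition to $\cP$ if it is balanced.
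\end{enumerate}

\subsection{Analysis}

For a ball $K$, call $v\in P\cap K$ \emph{representable} if $v=\sum_{x\in T\cap K}\alpha_xx$ for an admissible $\alpha$.

\begin{lemma}\label{lem:rep}
W.h.p., for every ball $K$, all but $\xi|P|$ vertices of $P\cap K$ are representable.
\end{lemma}

\begin{proof}
Fix $K$ and draw $y_0,\dots,y_j$ independently from $P$. Let $z_i=(y_i,1)\in\RR^{D+1}$ if $y_i\in K$, and let $z_i=0$ otherwise. Let $\Phi$ be the orthogonal projector onto the column space of the matrix with rows $z_i$. Then
\[
z_i=\sum_l\Phi_{il}z_l,\qquad\sum_l\Phi_{il}^2=\Phi_{ii},\qquad\sum_i\Phi_{ii}\le D+1 .
\]
All but $2(D+1)$ indices have $\Phi_{ii}\le1/2$. For such an index, $z_i=\sum_{l\ne i}\Phi_{il}z_l/(1-\Phi_{ii})$. These coefficients have squared $\ell_2$-norm $\Phi_{ii}/(1-\Phi_{ii})\le1$, and hence $\ell_1$-norm at most $\sqrt j$. Suppose $y_i\in K$, and drop the terms with $z_l=0$. The last coordinate shows that the remaining coefficients sum to $1$. Merging repeated points does not increase their $\ell_1$-norm.

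By symmetry, the probability that $y_0$ lies in $K$ and is not representable by $y_1,\dots,y_j$ is at most $2(D+1)/(j+1)\le\xi/2$. By Markov's inequality, a batch of $j$ landmarks satisfies the claim for $K$ with probability at least $1/2$. There are $\lceil C\log n\rceil$ independent batches and at most $n^2$ distinct balls.
\end{proof}

\begin{lemma}\label{lem:eucsketch}
The procedure above is a $\kappa$-sketch with $\kappa=\Ot(D)$.
\end{lemma}

\begin{proof}
It makes $\Ot(D(|P|+|S|))$ queries, and the number of guesses is $n^{O(JL)}=2^{\Ot(D)}$. We exhibit a guess that gives (A) or (B).

By (R1), w.h.p.\ some $x_0\in T$ is central. Put $\rho=\max\{r,R/\Lambda\}$ and $\eta=\rho^2/(20j)$. If $R\le\Lambda r$, let $\theta=2R+r$. Otherwise choose $\theta\in[2R,3R]$ such that at most $\xi|P|$ vertices $v\in P$ have $|d(v,x_0)-\theta|\le r$. Such a $\theta$ exists by averaging, because $2r/R\le\xi$. In both cases $\theta\le3\Lambda\rho$.

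Take $F=X_\theta$ and $F_i=X_{\sqrt{i\eta}}$. Then $K=B(x_0,\theta)\cap(P\cup S)$. Squared distances in $K$ are at most $36\Lambda^2\rho^2=J\eta$, so $a(y,x)=\lceil d(y,x)^2/\eta\rceil$. For admissible $\alpha$, the point $c_\alpha=\sum_x\alpha_xx$ satisfies
\[
\|y-c_\alpha\|^2=\sum_x\alpha_x\,d(y,x)^2-\frac12\sum_{x,x'}\alpha_x\alpha_{x'}\,d(x,x')^2 .
\]
Consequently, for every $y\in K$,
\[
\bigl|\eta Q_y(\alpha)-\|y-c_\alpha\|^2\bigr|\le\eta\bigl(\|\alpha\|_1+\tfrac12\|\alpha\|_1^2\bigr)\le2j\eta=\rho^2/10 .
\]
This gives two properties of $\Gamma$.
\begin{itemize}
\item[(i)] Every edge of $\Gamma$ has length at most $(\sqrt{0.2}+\sqrt{1.2})\rho\le2\rho$, by the triangle inequality through $c_\alpha$.
\item[(ii)] If $v$ is representable, $s\in S\cap K$ and $d(v,s)\le\rho$, then $\{v,s\}\in\Gamma$. To see this, choose $\alpha$ with $c_\alpha=v$.
\end{itemize}

\emph{Case $R\le\Lambda r$.} Here $\rho=r$. By (R1) and Lemma~\ref{lem:rep}, at least $(1/4-\xi)|P|$ vertices of $B(x_0,2R)$ are live and representable. Each has a vertex of $S$ within $r$, and that vertex lies in $K$. By (ii) and (i), Step~3 maps each of them at distance at most $2r$. So (B) holds.

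\emph{Case $R>\Lambda r$.} Here $r<\rho=R/\Lambda$. In Step~4, $(1+\xi)^i\le n_i\le n$, so $i\le2\ln n/\xi$. By (i), each part grown from a vertex has diameter at most $8(i+1)\rho<R$. By (R2), it has fewer than $0.9|P|$ vertices of $P$. The complement of $K$ has at most half of $P$. So the partition is balanced.

Consider a cut edge of $\Gamma$ and its endpoint that was removed first. That endpoint was exactly $2i+2$ hops from the starting vertex of its part, so it lies in $P$. Each part has $n_{i+1}-n_i\le\xi n_i$ such vertices. Hence at most $\xi|P|$ vertices of $P$ are incident to cut edges of $\Gamma$.

By (ii), an exposed vertex $v$ satisfies $|d(v,x_0)-\theta|\le r$, or lies in $K$ and is not representable, or is incident to a cut edge of $\Gamma$. Each alternative accounts for at most $\xi|P|$ vertices. So (A) holds.
\end{proof}

\subsection{A polynomial-time sketch}

We now avoid enumerating the guesses. Cells of large radius are split by Lemma~\ref{lem:sig}. In the other cells, we learn a linear classifier that recognizes short edges.

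\begin{lemma}\label{lem:equi}
The hypothesis of Lemma~\ref{lem:sig} holds in $\RR^D$ with $t=D+2$ and $\sigma=1/(16t)$.
\end{lemma}

\begin{proof}
Suppose that $d(y_i,y_l)^2=\theta^2(1+\eps_{il})$ for all distinct $i,l\in[t]$, where $0\le\eps_{il}\le(1+\sigma)^4-1\le15\sigma$. By affine dependence, some $\alpha\ne0$ has $\sum_i\alpha_i=0$ and $\sum_i\alpha_iy_i=0$. Then
\[
0=\theta^{-2}\sum_{i\ne l}\alpha_i\alpha_l\,d(y_i,y_l)^2\le-\|\alpha\|_2^2+15\sigma\|\alpha\|_1^2\le(15\sigma t-1)\|\alpha\|_2^2<0,
\]
a contradiction.
\end{proof}

For the rest of this subsection, $\Lambda=\Ot(D^2)$ is the number supplied by Lemma~\ref{lem:sig}. Put
\[
G=(2D\Lambda)^C,\quad M=\lceil CG^3L\rceil,\quad w'=\lceil CM\log n/\xi^2\rceil,\quad\kappa=\lceil Cw'D\log n\rceil .
\]
Thus $\kappa=\Ot(D^{O(1)})$. Draw $\kappa$ new landmarks, forming a set $T$, and let $\pi=\Sort(E(P\cup S,T))$.

The \emph{features} of a vertex $y$ are the constant $1$ and, for each $x\in T$ and each prefix of $\pi$, the indicator that $x\ne y$ and $\{x,y\}$ is outside that prefix. Let $\chi(v,s)\in\{-1,0,1\}^N$ list all products of a feature of $v$ and a feature of $s$, together with their negatives. Here $N=n^{O(1)}$.

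\begin{lemma}\label{lem:margin}
Suppose $R\le\Lambda r$. W.h.p.\ there are a central $x_0\in T$, a set $P_0\subseteq P$ with $|P_0|\le|P|/w'$, a set $Z_0$ of at most $GL$ vertices, and a vector $g\ge0$ with $\|g\|_1=G$, with the following property. Writing $K^*=B(x_0,2R+r)\cap(P\cup S)$, we have
\[
\bigl|\langle g,\chi(v,s)\rangle-\bigl(5-d(v,s)^2/r^2\bigr)\bigr|\le2
\]
for all $v\in P$ and $s\in S$ that lie in $K^*\setminus(P_0\cup Z_0)$.
\end{lemma}

\begin{proof}
A central $x_0\in T$ exists w.h.p.\ by (R1). Translate $x_0$ to the origin and scale so that $r=1$. Points of $K^*$ then have norm at most $3\Lambda$. Choose from $T\cap K^*$ a basis $x_1,\dots,x_q$ of its span with maximum volume, and let $A$ be the matrix with these columns. By Cramer's rule, $T\cap K^*$ lies in the parallelepiped $\{A\alpha:\|\alpha\|_\infty\le1\}$.

Let $P_0$ be the part of $P\cap K^*$ outside this parallelepiped. It is missed by $T$, and it belongs to a family of $n^{O(D)}$ sets that does not depend on $T$. A fixed set with more than $|P|/w'$ vertices is missed with probability at most $e^{-\kappa/w'}$. So w.h.p.\ $|P_0|\le|P|/w'$.

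Put $\lambda=1/(9D\Lambda^2)$ and
\[
\Psi(v,s)=\|v\|^2+\|s\|^2-2(A^\top v)^\top(A^\top A+\lambda I)^{-1}A^\top s .
\]
The singular values of $\lambda(A^\top A+\lambda I)^{-1}A^\top$ have the form $\lambda u/(u^2+\lambda)\le\sqrt\lambda/2$. If $v=A\alpha$ with $\|\alpha\|_\infty\le1$ and $s\in K^*$, it follows that
\[
|\Psi(v,s)-d(v,s)^2|=2\lambda\,\bigl|\alpha^\top(A^\top A+\lambda I)^{-1}A^\top s\bigr|\le3\Lambda\sqrt{\lambda D}=1 .
\]

We have $\langle x_i,y\rangle=(d(y,x_0)^2+\|x_i\|^2-d(y,x_i)^2)/2$. So $\Psi(v,s)$ is a bilinear form in the two vectors $(1,d(y,x_0)^2,\dots,d(y,x_q)^2)$, for $y=v$ and $y=s$. Its coefficients and arguments are bounded by $(D\Lambda)^{O(1)}$. Hence, for some $\eta=(D\Lambda)^{-O(1)}$, rounding the squared distances up to multiples of $\eta$ changes $\Psi$ by at most $1$.

Let $J'=\lceil36\Lambda^2/\eta\rceil$. The rounded value of $d(y,x_i)^2$ is $\eta\sum_{l=0}^{J'-1}\mathbf 1\{d(y,x_i)>\sqrt{l\eta}\}$. Let $Z_0$ be the set of endpoints of $\sqrt{l\eta}$-errors for $l<J'$, so that $|Z_0|\le2J'L\le GL$. Outside $Z_0$, each of these indicators equals the feature given by $x_i$ and the $\sqrt{l\eta}$-prefix.

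Expanding $5$ minus the rounded form now gives a linear combination of products of features. Its coefficients have $\ell_1$-norm $(D\Lambda)^{O(1)}\le G$. Since $\chi$ contains both signs of every product, we can make the coefficients nonnegative and pad their sum to $G$.
\end{proof}

\paragraph{Learning the maps.}
Draw a uniform $w'$-subset $W'\subseteq P$ and let $\pi'=\Sort(E(W',S))$. For every choice of a landmark $x_0$, a prefix of $\pi$, and two nested prefixes of $\pi'$, do the following.
\begin{enumerate}
\item \emph{Labels.} Let $K$ consist of $x_0$ and the vertices whose edge to $x_0$ lies in the prefix of $\pi$. An edge $e\in E(W'\cap K,S\cap K)$ gets label $y_e=1$ if it lies in the smaller prefix of $\pi'$, and label $y_e=-1$ if it lies outside the larger one. Other edges are unlabeled.
\item \emph{Updates.} Start with $\omega=(1,\dots,1)\in\RR^N$. Repeat the following while possible, but at most $M$ times. Find a labeled edge $e=\{u,s\}$ with undeleted endpoints and $y_e\langle\omega,\chi(u,s)\rangle\le0$. Multiply each $\omega_i$ by $1+y_e\chi_i(u,s)/G$, and delete $u$ and $s$.
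\item \emph{Map.} Fix an order on $S$ in advance. For $v\in P$, let $h(v)$ be the first undeleted $s\in S\cap K$ with $\langle\omega,\chi(v,s)\rangle>0$, or the first vertex of $S$ if there is none. Add $h$ to $\cH$.
\end{enumerate}

\begin{lemma}\label{lem:polysketch}
The family $\cH$, together with the partitions of Lemma~\ref{lem:sig}, forms a polynomial-time $\kappa$-sketch.
\end{lemma}

\begin{proof}
There are polynomially many choices, so the bounds on time, queries and family sizes hold. Let the cell be spread. If $R\ge\Lambda r$, then (A) holds by Lemmas~\ref{lem:sig} and~\ref{lem:equi}. Assume $R<\Lambda r$ and apply Lemma~\ref{lem:margin}. Consider the run with its landmark $x_0$, the $(2R+r)$-prefix of $\pi$, and the $r$- and $3r$-prefixes of $\pi'$. Then $|K\mathbin\triangle K^*|\le L$. Also $|W'\cap P_0|\le L$ w.h.p., since its mean is at most $1$.

\emph{Number of updates.} Call an update \emph{bad} if its edge is an $r$- or $3r$-error of $\pi'$, or has an endpoint in $P_0\cup Z_0\cup(K\setminus K^*)$. The updated edges are vertex-disjoint, so there are at most $(G+4)L$ bad updates. A bad update has $y_e\langle g,\chi\rangle\ge-G$. By Lemma~\ref{lem:margin}, every other update has $y_e\langle g,\chi\rangle\ge2$.

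The sum of the weights never increases, so every weight is at most $N$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. After $M'$ updates,
\[
\ln N\ \ge\ \sum_i\frac{g_i}{G}\ln\omega_i\ \ge\ \frac{M'-(G+2)(G+4)L}{G^2}.
\]
Hence $M'<M$. So the final $\omega$ has the correct strict sign on every labeled edge with undeleted endpoints.

\emph{From $W'$ to $P$.} Let $Z$ consist of the deleted vertices and $K^*\setminus K$. Then $|Z|\le2M+L\le\kappa$. Let $Y$ be the set of live $v\in B(x_0,2R)$ with $d(v,Z)>r$ and $d(v,h(v))>3r$.

Suppose that $u\in Y\cap W'$ is incident to no $r$- or $3r$-error of $\pi'$. Take $s\in S$ with $d(u,s)\le r$. Both $u$ and $s$ lie in $K^*\setminus Z$, so they lie in $K$ and are undeleted. The edge $\{u,s\}$ has label $1$, and hence a positive score $\langle\omega,\chi(u,s)\rangle$. Therefore $h(u)$ is an undeleted vertex of $S\cap K$ with a positive score. The edge $\{u,h(u)\}$ cannot have label $-1$, so its length is at most $3r$. This contradicts $u\in Y$. Thus $|Y\cap W'|\le2L\le\xi w'$.

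Given $T$, $\pi$ and $x_0$, the set $Y$ is determined by a sequence of at most $M$ labeled edges. So it is one of $n^{O(M)}$ sets fixed before $W'$ is drawn. By Hoeffding's inequality, w.h.p.\ each of these sets has the same density in $W'$ as in $P$, up to an additive $\xi$. Hence $|Y|\le2\xi|P|$.

By (R1), $B(x_0,2R)$ contains at least $|P|/4$ live vertices. Fewer than $2\xi|P|$ of them are within $r$ of $Z$, because the cell is not dense. So at least $(1/4-4\xi)|P|\ge|P|/8$ vertices have $d(v,h(v))\le3r$, and (B) holds.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:euc}]
Run \AlgR\ with \Search. Lemmas~\ref{lem:round}, \ref{lem:cost} and~\ref{lem:search} give the stated cost and size with $\Ot(\kappa n)$ queries. Lemma~\ref{lem:eucsketch} provides $\kappa=\Ot(D)$, and Lemma~\ref{lem:polysketch} provides $\kappa=\Ot(D^{O(1)})$ in polynomial time. In either case, if $k\le\kappa$, use Theorem~\ref{thm:gen} instead.
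\end{proof}

\end{document}
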